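# The price of a multipurpose survey for the mean and its functions in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth functions of the first $k$ moments of a finite population of size $N$ are studied under a linear superpopulation model. The auxiliary variable is bounded and takes at least $k+1$ values, and the errors are i.i.d. with $4k$ finite moments. Strategies are compared by their asymptotic mean squared errors, maximized over perturbations of the model of order $n^{-1/2}$. It is shown that one sample of size at most $kn$, with one set of positive pseudo empirical likelihood weights, estimates every such parameter as accurately as any strategy of size $n$ built for that parameter with knowledge of the model. If $n/N\to\lambda<1$, the smallest factor that works for all distributions of the auxiliary variable is exactly $\min(k,1/\lambda)$, even when sequential designs and arbitrary estimators are allowed. For $\lambda=0$, the smallest factor is found for each distribution separately, and it always lies between $k/4$ and $k$. In particular, a factor of two suffices for the mean, the variance, the correlation coefficient and the regression coefficient together. For the designs compared by Dey and Chaudhuri (2023), no factor below $1/\lambda$ suffices in general, and so no finite factor does when $\lambda=0$.

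## 1. Introduction

Consider a finite population of $N$ units. The $i$th unit carries a study variable $Y_i$, which may be a vector, and a positive auxiliary value $X_i$, which is known before sampling. A sample $s$ is drawn in order to estimate $\theta=g(\overline h)$, where $\overline h=\sum_{i=1}^N h(Y_i)/N$ and $g$ is smooth. We say that $\theta$ has *order $k$* if the coordinates of $h$ are polynomials of degree at most $k$. The mean has order 1. The variance, the correlation coefficient and the regression coefficient have order 2, the skewness has order 3, and the kurtosis has order 4. A sampling design together with an estimator is called a *strategy*.

Dey and Chaudhuri (2023) considered simple random sampling without replacement (SRSWOR), the Lahiri–Midzuno–Sen (LMS) design, the Rao–Hartley–Cochran (RHC) design and high entropy $\pi$PS designs. They sorted the usual estimators under these designs into nine classes according to asymptotic mean squared error (MSE). Under a linear model, they proved that the pseudo empirical likelihood (PEML) estimator under SRSWOR is the best of them for the mean. For the three parameters of order 2, they ranked the PEML and the Hájek estimators within a given design. This leaves open how far these strategies are from the best possible ones, and whether a single design can serve all four parameters.

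The objective of this article is to answer both questions. The best design depends on the parameter and on the unknown model. We therefore ask by what factor a single survey must be enlarged to match, for every parameter of order $k$, the best survey of size $n$ made for that parameter. We call this factor the *price*.

In Section 2, we construct inclusion probabilities that add up to at most $kn$ and dominate all the relevant optimal allocations of size $n$. In Section 3, we work under a linear model with bounded $X_i$, i.i.d. errors and $n/N\to\lambda$, and we measure accuracy by a local minimax version of the asymptotic MSE. We prove the following.

* These probabilities, used with a PEML estimator, achieve the factor $k$ (Theorem 3).
* The worst-case price is exactly $\min(k,1/\lambda)$. When $\lambda=0$, the mean and the variance alone force the factor 2 (Theorem 4).
* When $\lambda=0$, the price has a variational formula. It exceeds $k/4$ for *every* admissible distribution of the auxiliary variable (Theorem 5).
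* For the three parameters of order 2, the four designs above can lose an arbitrarily large factor in MSE, whichever estimator is used (Theorem 6).

Optimal allocation for a single parameter goes back to Neyman (1934), Godambe and Joshi (1965) and Isaki and Fuller (1982). Armstrong (2022) proved local asymptotic minimax bounds over adaptive designs, and Chiba and Morikawa (2026) studied semiparametric efficiency under complex survey designs. Theorem 2 below is a version of these results and serves only as our benchmark. The choice of perturbation in its proof follows an idea of Armstrong.

For a given list of parameters with given variances, compromise allocations were developed by Kish (1976) and Bethel (1989); see also Yang et al. (2025). Kott and Bailey (2000) and Cohen (2015) took the unitwise maximum of several allocations, as we do. For a general list, the guarantee for this rule is a factor equal to the length of the list. Cohen obtained a factor of order $\log N$ for all monotone size measures. As far as we know, the price has not been determined before for parameters defined by moments, nor bounded below against all designs and estimators.

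If inclusion probabilities were allowed to exceed one, the size bound in Section 2 would be the known bound on total $\ell_1$ sensitivity (Lewis, 1978; Langberg and Schulman, 2010). Jambulapati et al. (2023) extended Lewis's weights, up to constants, to losses with a lower growth condition. Sampling without replacement leads to the loss $\min(1,|t|)$, which fails that condition. We adapt the same variational method to it and obtain the exact constant.

An example is analysed in Section 4, and some remarks are collected in Section 5. All proofs are in the Appendix.

## 2. Comparison of different allocations of a sample

In this section, $x_1,\ldots,x_N$ are arbitrary real numbers and $1\le n<N$ is an integer. We write $a\wedge b=\min(a,b)$. For a function $\sigma\ge0$ and $\pi\in[0,1]^N$, put
$$V(\pi,\sigma)=\sum_{i:\,\sigma(x_i)>0}\sigma^2(x_i)\,(\pi_i^{-1}-1).$$
This is the Godambe–Joshi bound for a population total when the units have standard deviations $\sigma(x_i)$ and inclusion probabilities $\pi_i$.

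Let $\mathcal Q$ be the space of real polynomials of degree less than $k$, and define
$$p_i^*=\sup\Big\{1\wedge|q(x_i)|:\ q\in\mathcal Q,\ \sum_{j=1}^N\big(1\wedge|q(x_j)|\big)<n\Big\}.\tag{1}$$
The supremum can be restricted to rational coefficients, so $p_i^*$ is a Borel function of $x_1,\ldots,x_N$.

**Theorem 1.** *(i) We have $p_i^*\ge n/N$ for all $i$, and $\sum_{i=1}^Np_i^*\le kn$.*

*(ii) Suppose that $\sigma^2$ is a sum of squares of members of $\mathcal Q$. Then $V(p^*,\sigma)\le V(\pi,\sigma)$ for every $\pi\in[0,1]^N$ with $\sum_i\pi_i\le n$.*

**Remark 1.** For $k=1$, we have $p_i^*=n/N$. For $k=2$, $p_i^*$ is the supremum over $a\in\mathbb R$ of the probability that unit $i$ receives when the size measure is $|x-a|$, with probabilities capped at one. The usual $\pi$PS allocation corresponds to $a=0$.

## 3. Comparison of strategies under superpopulation models

The sizes $N$ and $n$ depend on an index $\nu\to\infty$, which is suppressed. The integer $k\ge1$ is fixed. The following conditions are assumed throughout.

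**C0.** $n\to\infty$ and $n/N\to\lambda\in[0,1)$. We put $1/\lambda=\infty$ if $\lambda=0$.

**C1.** The $X_i$ are i.i.d. copies of a bounded positive random variable $X$, whose distribution $G$ has at least $k+1$ support points.

**C2.** $Y_i=\alpha+\beta X_i+\epsilon_i$. The $\epsilon_i$ are i.i.d. random vectors with distribution $F$, they are independent of the $X_i$, and $E\|\epsilon_i\|^{4k}<\infty$.

We call $(\alpha,\beta,F)$ the *model*. For a parameter of order $k$, we require $g$ to be a Borel function that is continuously differentiable near $\mu_0=Eh(Y_1)$. Put
$$Q(y)=\nabla g(\mu_0)h(y)^T,\qquad \sigma^2(x)=\operatorname{var}\,Q(\alpha+\beta x+\epsilon_1).$$
As a polynomial in $x$, $Q(\alpha+\beta x+\epsilon_1)$ has degree at most $k$, and its coefficient of $x^k$ is not random. Hence $\sigma^2(x)$ is a non-negative definite quadratic form in $(1,x,\ldots,x^{k-1})$. Therefore
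$$\sigma^2\text{ is a sum of squares of members of }\mathcal Q.\tag{2}$$

A *design* selects distinct units one at a time. Each selection, and the decision to stop, may depend on $X_1,\ldots,X_N$, on an independent random variable, and on the $Y_i$ already observed. Ordinary sampling designs are included. An *estimator* is any measurable function of what has been observed.

An estimator tuned to one model can be superefficient there, so we take the worst case over a shrinking neighbourhood. Let $\mathcal U_b$ be the set of Borel functions $u(x,e)$ with $|u|\le b$ and $\int u(x,e)\,dF(e)=0$ for all $x$. Under $P_u$, let the pairs $(X_i,\epsilon_i)$ be i.i.d. with density $1+n^{-1/2}u$ with respect to $G\times F$. For an estimator $T$ of $\theta$, define
$$R(T)=\sup_{b,M>0}\ \limsup_{\nu\to\infty}\ \sup_{u\in\mathcal U_b}E_u\big[M\wedge n(T-\theta)^2\big].$$
The scaling is by $n$, whatever the size of the sample. If only $u=0$ were used, $R(T)$ would be the variance of the limiting normal law for the estimators of Dey and Chaudhuri (2023), which is their asymptotic MSE. Finally, put
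$$B(\theta)=\sup_{\tau\ge0}\Big\{\big[E(\sigma(X)\wedge\tau)\big]^2-\lambda E\big[(\sigma(X)\wedge\tau)^2\big]\Big\}.\tag{3}$$
For $\lambda=0$, this equals $[E\sigma(X)]^2$.

**Theorem 2.** *Under C0–C2, fix a model and a parameter $\theta$ of order $k$. The infimum of $R(T)$ over all designs of size at most $n$ and all estimators equals $B(\theta)$. The design and the estimator may depend on the model and the parameter.*

We now describe the strategies used for our upper bounds. Let $p_i\in(0,1]$ be functions of $X_1,\ldots,X_N$ with an integer sum. Using only the auxiliary values, draw a sample of fixed size with inclusion probabilities $p_i$ and joint inclusion probabilities
$$p_{ij}\le p_ip_j\qquad(i\ne j).\tag{4}$$
For instance, take the units with $p_i=1$ and apply the Rao–Sampford design to the rest; this satisfies (4) (Sampford, 1967). Put $d_i=(Np_i)^{-1}$. Let the weights $c_i>0$ maximize $\sum_{i\in s}d_i\log c_i$ subject to
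$$\sum_{i\in s}c_iX_i^j=\frac1N\sum_{i=1}^NX_i^j,\qquad j=0,1,\ldots,k.\tag{5}$$
If no such weights exist, take $c_i=d_i/\sum_{j\in s}d_j$. The *PEML estimator of order $k$* is $g\big(\sum_{i\in s}c_ih(Y_i)\big)$. It is the estimator of Chen and Sitter (1999) calibrated on powers of $x$; see also Sitter and Wu (2002) for quadratic parameters. Its weights form a probability distribution, so its estimates of variances are never negative.

**Theorem 3.** *Under C0–C2, compute (1) with $x_i=X_i$. Raise these numbers to probabilities $p_i\in[p_i^*,1]$, depending only on the auxiliary values, with sum $\min(kn,N)$. Under any design of the above kind, the PEML estimator of order $k$ satisfies*
$$R(T)\le B(\theta)$$
*for every model and every parameter $\theta$ of order $k$.*

Neither the design nor the weights depend on the model or the parameter. For $k=1$, we may take SRSWOR, which gives the strategy in Theorem 4 of Dey and Chaudhuri (2023).

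**Remark 2.** If $\lambda=0$, Theorem 3 can be applied with $\lfloor n/k\rfloor$ in place of $n$. This gives a single strategy of size at most $n$ with $R(T)\le kB(\theta)$ for all models and all parameters of order $k$.

Call $K>0$ *sufficient* if there is one design of size at most $Kn$ under which every parameter of order $k$, in every model, has an estimator with $R(T)\le B(\theta)$. The *price* $\Pi(k,\lambda,G)$ is the infimum of the sufficient factors.

**Theorem 4.** *Assume C0.*

*(i) The supremum of $\Pi(k,\lambda,G)$ over all $G$ satisfying C1 equals $\min(k,1/\lambda)$. Moreover, for each $K<\min(k,1/\lambda)$ there are a distribution $G$ with a density, one model with normal errors, and parameters $\theta_1,\ldots,\theta_k$ of order $k$ with the following property. Under every design of size at most $Kn$, any estimators $T_1,\ldots,T_k$ have $R(T_j)>B(\theta_j)$ for some $j$.*

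*(ii) Let $K<2/(1+\lambda)$. For a suitable $G$ and a bivariate model with normal errors, the same property holds for just two parameters. One is a mean. The other can be taken to be a variance, a correlation coefficient or a regression coefficient.*

Thus a factor is lost even if the model is known and the design is sequential. The distributions in Theorem 4 are strongly clustered. The next theorem shows that, when $\lambda=0$, the linear growth in $k$ does not depend on this.

**Theorem 5.** *Let C0 hold with $\lambda=0$, and let $G$ be any distribution satisfying C1. Then*
$$\Pi(k,0,G)=\max\Big\{\Big[E\Big(\sum_jq_j^2(X)\Big)^{1/2}\Big]^2:\ q_j\in\mathcal Q,\ \sum_j\big[E|q_j(X)|\big]^2\le1\Big\},\tag{6}$$
*where the maximum is over finite families. With $m=\lceil k/2\rceil$,*
$$\frac k4<\frac{m^2}{2m-1}\le\Pi(k,0,G)\le k.$$

We finally return to the four classical designs. Let $\Delta_1^2,\ldots,\Delta_9^2$ be the asymptotic MSEs in Table 3 of Dey and Chaudhuri (2023).

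**Theorem 6.** *Assume C0, and let $1\le K<1/\lambda$ and $C>0$. There are a distribution $G$ satisfying C1 and a bivariate model with normal errors in which the following hold for a variance, the correlation coefficient and a regression coefficient.*

*(i) Under SRSWOR, the LMS design, the RHC design or any $\pi$PS design of size at most $Kn$, every estimator has $R(T)>C\,B(\theta)>0$.*

*(ii) $\Delta_j^2>C\,B(\theta)$ for $j=1,\ldots,9$.*

## 4. Analysis of a synthetic population

The following population is used for Theorems 4(ii) and 6. Let $x_0>2$, $\lambda<\eta<1$ and $0<\delta<1/2$. Let $X^0$ equal $x_0$ with probability $1-\eta$, and equal each of $x_0\pm1$ with probability $\eta/2$. Put
$$X=X^0+\delta U,\qquad Y=(Z_1,Z_2)=(\epsilon^{(1)},\,X+\delta\epsilon^{(2)}).$$
Here $U$ is uniform on $[-1,1]$, the errors are standard normal, and $X^0,U,\epsilon^{(1)},\epsilon^{(2)}$ are independent. Since $EZ_1=0$, $EZ_2=x_0$ and $\operatorname{cov}(Z_1,Z_2)=0$, differentiation of $g$ gives Table 1.

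**Table 1.** The functions $Q$ and $\sigma^2$ after rescaling each parameter by a constant (additive constants in $Q$ are omitted).

| Parameter | $Q(z_1,z_2)$ | $\sigma^2(x)$ |
|---|---|---|
| Mean of $z_2$ | $z_2/\delta$ | $1$ |
| Variance of $z_2$ | $(z_2-x_0)^2/(2\delta)$ | $(x-x_0)^2+\delta^2/2$ |
| Correlation coefficient; regression coefficient of $z_1$ on $z_2$ | $z_1(z_2-x_0)$ | $(x-x_0)^2+\delta^2$ |

Rescaling multiplies $R$, $B$ and the $\Delta_j^2$ by the same number, so it affects no comparison. Let $A=\{x:|x-x_0|>1/2\}$, which has probability $\eta$. For the mean, $B=1-\lambda$. For the other three parameters, as $\delta\to0$,
$$\sigma(X)\to1_A(X)\ \text{ uniformly},\qquad B(\theta)\to\eta(\eta-\lambda).\tag{7}$$

When $\eta$ is small, the mean needs a sample drawn mostly outside $A$, while the other parameters need one drawn almost entirely from $A$. When $x_0$ is large, all four classical designs sample nearly uniformly. For example, take $\lambda=0$ and $\eta=0.01$. As $\delta\to0$ and $x_0\to\infty$, the proof of Theorem 6 shows that each classical design of size $n$ loses a factor of at least 100 for the parameters of order 2. The strategy of Remark 2, with no larger sample, loses at most a factor of 2 for all four parameters.

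## 5. Concluding discussion and remarks

Dey and Chaudhuri (2023) found that using the auxiliary variable in the design harms the PEML estimator of the mean. For parameters of order 2, Theorems 3 and 6 show that it can bring an unbounded gain, provided that the size measure $x$ is replaced by (1). By Theorem 4, no other way of using it has a better worst-case price.

The benchmark requires accuracy in a neighbourhood of the linear model. We make no claim about estimators that are judged only when the model is exactly true. We have also not treated errors whose variance changes with $x$ by a fixed amount.

Theorem 5 is restricted to $\lambda=0$, and its lower bound exceeds one only for $k\ge3$. We do not know whether the constant $1/4$ can be improved.

## Appendix

Write $I_i$ for the indicator of $i\in s$. We first prove Theorem 1, then two lemmas, and then the remaining theorems.

### Proof of Theorem 1

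(i) Constant polynomials give $p_i^*\ge n/N$. Put $z_i=(1,x_i,\ldots,x_i^{k-1})$. Let $\varphi(r)=r$ for $r\le1$ and $\varphi(r)=1+\log r$ for $r>1$, so that $r\varphi'(r)=1\wedge r$. For $\delta>0$, minimize
$$\sum_{i=1}^N\varphi(\|z_iD\|)-n\log|\det D|+\frac\delta2\operatorname{tr}(D^TD)$$
over invertible $k\times k$ matrices $D$. The function tends to infinity as $D$ becomes singular or unbounded, so a minimizer exists. At a minimizer, write $z_iD=r_iv_i$ with $r_i=r_i(\delta)>0$ and $\|v_i\|=1$. Differentiating along $D(I+tH)$ at $t=0$, for arbitrary $H$, gives
$$\sum_{i=1}^N(1\wedge r_i)\,v_i^Tv_i+\delta D^TD=nI.\tag{8}$$
Taking traces, we get $\sum_i(1\wedge r_i)\le kn$.

Fix a polynomial $q$ admitted in (1), and write $q(x_i)=z_i\gamma^T$. Put $a^T=D^{-1}\gamma^T$, so that $q(x_i)=r_iv_ia^T$. By (8),
$$n\|a\|^2=\sum_i(1\wedge r_i)(v_ia^T)^2+\delta\|\gamma\|^2.$$
Suppose that $\|a\|\ge1$, and put $t_i=|v_ia^T|/\|a\|\le1$. Then $(1\wedge r_i)t_i^2\le1\wedge(r_it_i)\le1\wedge|q(x_i)|$. It follows that
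$$n\le\sum_i\big(1\wedge|q(x_i)|\big)+\delta\|\gamma\|^2,$$
which is false for small $\delta$. Hence, for all small $\delta$, we have $\|a\|<1$ and $|q(x_i)|\le r_i(\delta)$ for every $i$. Therefore $p_i^*\le\liminf_{\delta\to0}(1\wedge r_i(\delta))$. Summing over $i$ proves (i).

(ii) Write $\sigma^2=\sum_lq_l^2$ and $\sigma_i=\sigma(x_i)$. Suppose that $t>0$ satisfies $\sum_j(1\wedge t\sigma_j)<n$, and let $\sigma_i>0$. The polynomial $q=t\sum_lq_l(x_i)q_l/\sigma_i$ satisfies $|q|\le t\sigma$, with equality at $x_i$. Thus
$$p_i^*\ge1\wedge t\sigma_i.\tag{9}$$
If fewer than $n$ of the $\sigma_i$ are positive, (9) holds for all $t$, and $V(p^*,\sigma)=0$.

Otherwise, let $1/\tau$ be the smallest $t$ with $\sum_j(1\wedge t\sigma_j)=n$. Put $w_i=\sigma_i\wedge\tau$ and $\pi_i^*=w_i/\tau$. Then $\sum_iw_i=n\tau$, and $p_i^*\ge\pi_i^*$ by (9). Hence
$$V(p^*,\sigma)\le V(\pi^*,\sigma)=\sum_i(\tau w_i-w_i^2)=\frac1n\Big(\sum_iw_i\Big)^2-\sum_iw_i^2.\tag{10}$$
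If $\sum_i\pi_i\le n$, then $V(\pi,\sigma)\ge\sum_{i:w_i>0}w_i^2(\pi_i^{-1}-1)$. By the Cauchy–Schwarz inequality, this is at least the right side of (10). ∎

### Two lemmas

**Lemma 1.** *Suppose that $p_i\ge\delta n/N$ for all $i$ and some fixed $\delta>0$. Under a design as described before Theorem 3, the PEML estimator of order $k$ satisfies*
$$R(T)\le\limsup_{\nu\to\infty}E\big[nN^{-2}V(p,\sigma)\big],$$
*where $V$ is computed with $x_i=X_i$.*

*Proof.* Fix $b$ and an arbitrary sequence $u=u_\nu\in\mathcal U_b$. The joint law of $(X_1,\ldots,X_N,s)$ does not depend on $u$. Note that $d_i\le(\delta n)^{-1}$. Let the $f_i$ be uniformly bounded functions of $X_1,\ldots,X_N$. Given the auxiliary values, (4) and the fixed sample size yield
$$\operatorname{var}\Big(\sum_iI_id_if_i\Big)=\sum_{i<j}(p_ip_j-p_{ij})(d_if_i-d_jf_j)^2\le2\sum_ip_i(1-p_i)d_i^2f_i^2=O(n^{-1}).\tag{11}$$

Let $U_i$ be the vector $(X_i,\ldots,X_i^k)$ minus its population mean. By (11), $\sum_{i\in s}d_i=1+O_P(n^{-1/2})$ and $\sum_{i\in s}d_iU_i=O_P(n^{-1/2})$. Also, $\sum_{i\in s}d_iU_i^TU_i$ converges in probability to a matrix that is positive definite by C1.

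The $U_i$ are bounded. By Taylor expansion, the concave function $\chi\mapsto\sum_{i\in s}d_i\log(1+\chi U_i^T)$, which vanishes at $0$, is negative on the sphere $\|\chi\|=Ln^{-1/2}$ with probability close to one when $L$ is large. It then has a stationary point $\chi$ inside the sphere. The weights $c_i=d_i/\{(1+\chi U_i^T)\sum_{j\in s}d_j\}$ satisfy (5) and the Lagrange conditions, so they are the PEML weights. Thus (5) holds with probability tending to one, and
$$\max_{i\in s}|c_i/d_i-1|=O_P(n^{-1/2}).\tag{12}$$

We have $E_u[h(Y_i)\mid X_i]=m(X_i)+n^{-1/2}\tilde m(X_i)$. Here $m$ is a vector of polynomials of degree at most $k$, and $\tilde m$ is bounded uniformly in $u$. Put $r_i=h(Y_i)-E_u[h(Y_i)\mid X_i]$. The constraints (5) eliminate $m$, so
$$\sqrt n\Big(\sum_{i\in s}c_ih(Y_i)-\overline h\Big)=\sum_i(I_ic_i-N^{-1})\tilde m(X_i)+\sqrt n\sum_i(I_ic_i-N^{-1})r_i.$$
The first sum is $o_P(1)$ by (11) and (12). Given the auxiliary values and $s$, the $r_i$ are independent and centred, with bounded variances. Replacing $c_i$ by $d_i$ in the second sum therefore makes an error whose conditional second moment is $O_P\big(n\sum_{i\in s}(c_i-d_i)^2\big)=O_P(n^{-1})$. The resulting sum has bounded second moment.

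Since $\overline h\to\mu_0$ in probability, the delta method gives
$$\sqrt n(T-\theta)=W+o_P(1),\qquad W=\sqrt n\sum_i(I_id_i-N^{-1})\nabla g(\mu_0)r_i^T.$$
The variance of $\nabla g(\mu_0)r_i^T$ given $X_i$ is $\sigma^2(X_i)+O(n^{-1/2})$. Hence $E_uW^2=E[nN^{-2}V(p,\sigma)]+o(1)$. The function $t\mapsto M\wedge t^2$ is bounded, Lipschitz and at most $t^2$, and the lemma follows. ∎

The next lemma treats several parameters under one design. Its proof uses the van Trees argument (Gill and Levit, 1995).

**Lemma 2.** *Let $\theta_1,\ldots,\theta_J$ be parameters of order $k$ in one model, with associated functions $Q_j$ and $\sigma_j$. Let $T_1,\ldots,T_J$ be estimators under one design. Let $t_j\ge0$ be bounded Borel functions, and let $w_j$ be Borel functions with $0\le w_j\le\sigma_j$. Suppose that $H<\infty$ and that, for every $b$,*
$$\limsup_{\nu\to\infty}\ \sup_{u\in\mathcal U_b}\ \frac1nE_u\sum_{i\in s}\sum_{j=1}^Jt_j^2(X_i)\le H.$$
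*Then*
$$\sum_{j=1}^JR(T_j)\ge\sum_{j=1}^JE\big[2t_j(X)w_j(X)-\lambda w_j^2(X)\big]-H.$$

*Proof.* **Step 1: reduction to a linear target.** Let $m_j(x)=EQ_j(\alpha+\beta x+\epsilon_1)$ and
$$\zeta_j=\frac{\sqrt n}N\sum_{i=1}^N\big\{Q_j(Y_i)-m_j(X_i)\big\}.$$
Let $\theta_j^0$ be obtained from $\theta_j$ by replacing $\overline h$ with its conditional expectation under $P_0$ given the auxiliary values. Uniformly in $u\in\mathcal U_b$, the delta method gives $\sqrt n(\theta_j-\theta_j^0)=\zeta_j+o_P(1)$. By C2, $E_u\zeta_j^4\le C_b$ for some constant $C_b$.

Let $\tilde T_j$ be the point of $[-\sqrt M/2,\sqrt M/2]$ nearest to $\sqrt n(T_j-\theta_j^0)$. If $|\zeta_j|\le\sqrt M/2$, then $(\tilde T_j-\zeta_j)^2\le M\wedge\{\sqrt n(T_j-\theta_j^0)-\zeta_j\}^2$. Otherwise, $(\tilde T_j-\zeta_j)^2\le4\zeta_j^2\le16\zeta_j^4/M$. Hence
$$\limsup_{\nu\to\infty}\sup_{u\in\mathcal U_b}E_u(\tilde T_j-\zeta_j)^2\le R(T_j)+16C_b/M.\tag{13}$$

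**Step 2: a prior distribution.** Put $\xi_j(x,e)=\{Q_j(\alpha+\beta x+e)-m_j(x)\}/\sigma_j(x)$, with $\xi_j=0$ where $\sigma_j=0$. For $L>0$, define
$$\psi_j=\xi_j1_{\{|\xi_j|\le L\}}-\int\xi_j1_{\{|\xi_j|\le L\}}\,dF,\qquad\gamma_j(x)=\int\xi_j^21_{\{|\xi_j|\le L\}}\,dF.$$
Then $|\psi_j|\le2L$, $\int\psi_j\,dF=0$, $\int\psi_j^2\,dF\le1$ and $\int\xi_j\psi_j\,dF=\gamma_j$. As $L\to\infty$, $\sigma_j\gamma_j$ increases to $\sigma_j$. By dominated convergence, it is enough to prove the lemma when $w_j\le\sigma_j\gamma_j$ for some $L$.

Put $\lambda_n=n/N$, $\tilde w_j=w_j\wedge(t_j/\lambda_n)$ and $a_j=t_j-\lambda_n\tilde w_j\in[0,t_j]$. Fix $\delta>0$. Choose a continuously differentiable density $f$ with compact support and Fisher information at most $\delta$; a dilated squared cosine will do. Let $\omega_1,\ldots,\omega_J$ be independent with density $f$, and put
$$u(x,e)=\sum_j\omega_ja_j(x)\psi_j(x,e).$$
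This function belongs to $\mathcal U_b$ for some $b$ that does not depend on $\nu$ or $M$. Expectations below include the average over $\omega$.

Let $\mathcal D$ denote the data, including the randomization. Whether a given ordered sample is selected depends only on the auxiliary values, the randomization and the errors of its own units. Consequently, $\mathcal D$ has density $\prod_{i\in s}\{1+n^{-1/2}u(X_i,\epsilon_i)\}$ with respect to its law under $P_0$. Also, given $(\mathcal D,\omega)$, the errors of the other units are independent, with densities $1+n^{-1/2}u(X_i,\cdot)$ with respect to $F$. Therefore, with $D_j=\tilde T_j-E(\zeta_j\mid\mathcal D,\omega)$,
$$E(\tilde T_j-\zeta_j)^2\ge\frac n{N^2}E\sum_{i\notin s}\tilde w_j^2(X_i)+ED_j^2-o(1).\tag{14}$$

**Step 3: the information inequality.** For fixed data, $D_j$ is affine in $\omega_j$ with slope $-\Gamma_j$, where
$$\Gamma_j=\frac1N\sum_{i\notin s}(a_j\sigma_j\gamma_j)(X_i)\ge\frac1N\sum_{i\notin s}(a_j\tilde w_j)(X_i).$$
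The derivative in $\omega_j$ of the logarithm of the joint density of $(\mathcal D,\omega)$ is
$$S_j=\frac{f'(\omega_j)}{f(\omega_j)}+\sum_{i\in s}\frac{a_j(X_i)\psi_j(X_i,\epsilon_i)}{\sqrt n+u(X_i,\epsilon_i)}.$$
Integration by parts gives $E(D_jS_j)=E\Gamma_j$. Given $\omega$ and the auxiliary values, the terms of the last sum are martingale differences in the order of selection. Thus
$$ES_j^2\le\delta+\frac1{n(1-b/\sqrt n)}E\sum_{i\in s}a_j^2(X_i)=\delta+\frac1nE\sum_{i\in s}a_j^2(X_i)+o(1),$$
where we used $a_j\le t_j$ and $H<\infty$. Now substitute $ED_j^2\ge2E\Gamma_j-ES_j^2$ in (14). Since $\lambda_n\tilde w_j+a_j=t_j$, we obtain
$$\begin{aligned}E(\tilde T_j-\zeta_j)^2&\ge\frac1NE\sum_{i\notin s}(\lambda_n\tilde w_j^2+2a_j\tilde w_j)(X_i)-\frac1nE\sum_{i\in s}a_j^2(X_i)-\delta-o(1)\\&=E\big[(2t_j\tilde w_j-\lambda_n\tilde w_j^2)(X)\big]-\frac1nE\sum_{i\in s}t_j^2(X_i)-\delta-o(1).\end{aligned}$$
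Replacing $\tilde w_j$ by $w_j$ can only decrease the first expectation in the last line. Sum over $j$, let $\nu\to\infty$ and use (13). Letting $M\to\infty$ and then $\delta\to0$ proves the lemma. ∎

### Proofs of Theorems 2 and 3

For the lower bound in Theorem 2, apply Lemma 2 with $J=1$, $w=\sigma\wedge\tau$, the constant function $t=Ew(X)$ and $H=t^2$. This gives $R(T)\ge[Ew(X)]^2-\lambda Ew^2(X)$ for every $\tau$.

For the upper bounds, let $\pi^*$ be as in the proof of Theorem 1(ii). If fewer than $n$ of the $\sigma(X_i)$ are positive, let $\pi^*$ be the indicator of a set of $n$ units containing them. By (10),
$$\frac n{N^2}V(\pi^*,\sigma)\le\sup_{\tau\ge0}\Big\{\Big[\frac1N\sum_i(\sigma(X_i)\wedge\tau)\Big]^2-\frac nN\cdot\frac1N\sum_i(\sigma(X_i)\wedge\tau)^2\Big\}.$$
The right side is bounded. It converges in probability to $B(\theta)$, because $\sigma(X)$ is bounded and the law of large numbers holds uniformly in $\tau$. Hence $\limsup E[nN^{-2}V(\pi^*,\sigma)]\le B(\theta)$.

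For Theorem 2, take $p_i=(1-\delta)\pi_i^*+\delta n/N$. Convexity of $V$ and Lemma 1 give $R(T)\le(1-\delta)B(\theta)+\delta E\sigma^2(X)$. Now let $\delta\to0$.

For Theorem 3, (2) and Theorem 1 give $p_i\ge n/N$ and $V(p,\sigma)\le V(p^*,\sigma)\le V(\pi^*,\sigma)$. Lemma 1 completes the proof. ∎

### Proof of Theorem 4

We use two observations, here and in the next proof. First, (3) is continuous under uniform convergence of the bounded random variable $\sigma(X)$. Second, let $Y_i=X_i+\delta\epsilon_i$ with standard normal errors, let $q\in\mathcal Q$, and let $\tilde q$ be an antiderivative of $q$. The population mean of $\tilde q(Y_i)/\delta$ is a parameter of order $k$, which we denote by $\theta[q]$. By Taylor expansion, its function $\sigma$ tends to $|q|$ uniformly on bounded sets as $\delta\to0$.

(i) Theorem 3 gives $\Pi\le\min(k,1/\lambda)$. For the converse, let $X=X^0+\delta U$, where $X^0$ is uniform on $\{1,\ldots,k\}$, $U$ is independent and uniform on $[-1,1]$, and $\delta<1/2$. Let $q_j\in\mathcal Q$ equal $1$ at $j$ and $0$ at the other points of $\{1,\ldots,k\}$. Put $\theta_j=\theta[q_j]$ and $A_j=[j-\delta,j+\delta]$. As $\delta\to0$, $\sigma_j(X)\to1_{\{X^0=j\}}$ uniformly. Hence
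$$\sum_jB(\theta_j)\to\max(k^{-1}-\lambda,\,0).$$

Apply Lemma 2 with $t_j=K^{-1}1_{A_j}$ and $w_j=\sigma_j1_{A_j}$. For every design of size at most $Kn$, we may take $H=1/K$. Therefore
$$\sum_jR(T_j)\ge\frac2K-\lambda-\frac1K+o(1)=\frac1K-\lambda+o(1),$$
where $o(1)$ refers to $\delta\to0$ and does not depend on the strategy. Since $1/K>\max(1/k,\lambda)$, we have $\sum_jR(T_j)>\sum_jB(\theta_j)$ for small $\delta$.

(ii) Use the population of Section 4. Let $\theta_1$ be the mean and $\theta_2$ any of the other parameters, rescaled as in Table 1. Put $\ell_1=(1-\lambda\eta)/(1-\eta)$ and $\ell_2=\eta$. Apply Lemma 2 to the parameters $\theta_j/\ell_j$, with $t_1=1_{A^c}$, $t_2=1_A$, $w_j=\sigma_jt_j/\ell_j$ and $H=K$. By (7), as $\delta\to0$,
$$\begin{aligned}\sum_{j=1}^2\frac{R(T_j)-B(\theta_j)}{\ell_j^2}&\ge\frac{2(1-\eta)}{\ell_1}-\frac{1-\lambda\eta}{\ell_1^2}+\frac{2\eta}{\ell_2}-\frac{\eta^2}{\ell_2^2}-K+o(1)\\&=\frac{(1-\eta)^2}{1-\lambda\eta}+1-K+o(1).\end{aligned}$$
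As $\eta\downarrow\lambda$, the sum of the first two terms in the last line tends to $2/(1+\lambda)>K$. Choose $\eta$ close to $\lambda$, and then $\delta$ small. ∎

### Proof of Theorem 5

**Step 1: an extremal function.** By C1, $\|q\|_1=E|q(X)|$ is a norm on $\mathcal Q$. The sums $\sum_jq_j^2$ admitted in (6) form the convex hull of $\{q^2:\|q\|_1\le1\}$. This is a compact subset of a finite dimensional space, so the maximum is attained. Let $(q_j)$ attain it, and put $S=(\sum_jq_j^2)^{1/2}$ and $\Phi=ES(X)\ge1$. The right side of (6) is $\Phi^2$.

Let $\|q\|_1\le1$ and $0<t\le1$. By maximality, the quotient
$$t^{-1}\big[\{(1-t)S^2+tq^2\}^{1/2}-S\big](X)$$
has non-positive expectation. By concavity, it increases as $t\downarrow0$. Its limit is $(q^2-S^2)/(2S)$ where $S>0$. For $q=1$, the limit is infinite where $S=0$. Monotone convergence now gives $S(X)>0$ almost surely and $E[q^2(X)/S(X)]\le\Phi$. With $\rho=S/\Phi$, we conclude that
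$$E\rho(X)=1,\qquad E\big[q^2(X)/\rho(X)\big]\le\Phi^2\|q\|_1^2\quad\text{for all }q\in\mathcal Q.\tag{15}$$

**Step 2: $\Pi\le\Phi^2$.** Let $K>\Phi^2+\delta$ with $0<\delta<1$. The numbers $(n/N)\{\Phi^2\rho(X_i)+\delta\}$ are at most one for large $\nu$. Their sum is at most $\lfloor Kn\rfloor$ with probability tending to one. On that event, raise them to probabilities $p_i$ with sum $\lfloor Kn\rfloor$. Otherwise, take $p_i=\lfloor Kn\rfloor/N$.

For any parameter of order $k$, write $\sigma^2=\sum_lf_l^2$ with $f_l\in\mathcal Q$, as in (2). Lemma 1, (15) and Minkowski's inequality give
$$R(T)\le E\frac{\sigma^2(X)}{\Phi^2\rho(X)}\le\sum_l\|f_l\|_1^2\le[E\sigma(X)]^2=B(\theta).$$
Thus $K$ is sufficient.

**Step 3: $\Pi\ge\Phi^2$.** Let $K<\Phi^2$, and take $\theta_j=\theta[q_j]$ for the extremal family. As $\delta\to0$, $\sum_jB(\theta_j)\to\sum_j\|q_j\|_1^2\le1$. Apply Lemma 2 with $w_j=\sigma_j$ and $t_j=\Phi|q_j|/(KS)$, putting $t_j=0$ where $S=0$. Since $\sum_jt_j^2\le\Phi^2/K^2$, we may take $H=\Phi^2/K$ for every design of size at most $Kn$. Hence
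$$\sum_jR(T_j)\ge\frac{2\Phi}KES(X)-\frac{\Phi^2}K+o(1)=\frac{\Phi^2}K+o(1).$$
For small $\delta$, this exceeds $\sum_jB(\theta_j)$. So $K$ is not sufficient, and (6) is proved. The bound $\Pi\le k$ follows from Theorem 3.

**Step 4: the bound for every $G$.** We compare the trace and the rank of a squared kernel, as in Welch (1974). Let $e_1,\ldots,e_m$ be orthonormal polynomials in $L^2(G)$ of degrees $0,\ldots,m-1$, and put $\mathcal K(x,y)=\sum_ae_a(x)e_a(y)$. For each $x$, the polynomial $\mathcal K^2(x,\cdot)$ has degree at most $2m-2\le k-1$, and $\|\mathcal K^2(x,\cdot)\|_1=\mathcal K(x,x)$.

By (15), $\mathcal Q$ is contained in $L^2(dG/\rho)$. On this space, consider the integral operator with kernel
$$\mathcal K^2(x,y)=\sum_{a,b}(e_ae_b)(x)\,(e_ae_b)(y).$$
It is non-negative definite. Its range consists of polynomials of degree at most $2m-2$, so its rank is at most $2m-1$. Its trace $\Lambda$ is finite. By the Cauchy–Schwarz inequality,
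$$\Lambda=E\frac{\mathcal K^2(X,X)}{\rho(X)}\ge\frac{[E\mathcal K(X,X)]^2}{E\rho(X)}=m^2.$$
Let $X'$ be an independent copy of $X$, and apply (15) to $q=\mathcal K^2(x,\cdot)$. The sum of the squared eigenvalues of the operator is then seen to satisfy
$$E\frac{\mathcal K^4(X,X')}{\rho(X)\rho(X')}\le\Phi^2E\frac{\mathcal K^2(X,X)}{\rho(X)}=\Phi^2\Lambda.$$
This sum is also at least $\Lambda^2/(2m-1)$. Therefore
$$\Phi^2\ge\frac{\Lambda}{2m-1}\ge\frac{m^2}{2m-1}>\frac m2\ge\frac k4.\qquad∎$$

### Proof of Theorem 6

Use the population of Section 4. Choose $x_0$ so large that $\kappa=(x_0+2)/(x_0-2)$ satisfies $\kappa K\lambda<1$. The ratio of any two auxiliary values is at most $\kappa$.

(i) Under each of the four designs with size $n'\le Kn$, all inclusion probabilities are at most $\kappa n'/N$. This is immediate for SRSWOR and $\pi$PS designs. The LMS design selects a sample with probability proportional to its total of $x$, which is at most $\kappa$ times its probability under SRSWOR. Under the RHC design, a unit falls in a given group of size $N_l$ with probability $N_l/N$, and is then selected with probability at most $\kappa/N_l$. There are $n'$ groups.

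Apply Lemma 2 with $J=1$, $t=(\kappa K)^{-1}1_A$, $w=\sigma1_A$ and $H=\eta/(\kappa K)$. By (7), as $\delta\to0$,
$$R(T)\ge\eta\{(\kappa K)^{-1}-\lambda\}+o(1),\qquad B(\theta)=\eta(\eta-\lambda)+o(1).$$
Choose $\eta>\lambda$ with $(\kappa K)^{-1}-\lambda>C(\eta-\lambda)$, and then $\delta$ small.

(ii) By Table 3 of Dey and Chaudhuri (2023) and the law of large numbers, each $\Delta_j^2$ has the form
$$E\big[\{Q(Y)-f(X)\}^2\,v(X)\big]$$
for some affine function $f$. The weight $v(x)$ is $1-\lambda$ for $j\le4$, it is $EX/x-\lambda$ for $j=5,6,7$, and it is $c\,EX/x$ for $j=8,9$. Here $c\ge1-\lambda$ by their Lemma S1. In all cases $v(X)\ge\kappa^{-1}-\lambda>0$. Conditioning on $X$ gives
$$\Delta_j^2\ge(\kappa^{-1}-\lambda)E\sigma^2(X)=\eta(\kappa^{-1}-\lambda)+o(1).$$
Since $K\ge1$, the same $\eta$ and a sufficiently small $\delta$ prove (ii). ∎
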